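\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\x{\mathbf{x}}\def\a{\mathbf{a}}\def\b{\mathbf{b}}\def\d{\mathbf{d}}
\def\e{\mathbf{e}}\def\m{\mathbf{m}}\def\v{\mathbf{v}}\def\z{\mathbf{z}}
\def\H{\mathbf{H}}\def\I{\mathbf{I}}\def\A{\mathcal{A}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{DC Proximal Newton Finds Low-Density Separators Only When It Is Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rakotomamonjy, Flamary and Gasso applied their DC proximal Newton algorithm to sparse transductive logistic regression, whose loss is meant to move the decision boundary into a region of low density. We ask whether the algorithm does so when its iterates tend to infinity, as the bounded penalty allows. For a smooth population of unlabeled examples, the answer depends on whether the two convex components of the loss are Lipschitz. If they are, as in the original work, the boundary freezes, and every hyperplane that strictly separates the labeled examples is a possible limit. If they are not, and their curvature is regularly varying, every limit is a critical point of a standardized boundary density. On an unlabeled mixture of two Gaussians, under a doubling condition and for almost every start, the Bayes hyperplane is recovered if and only if the components are not Lipschitz. This happens if and only if the loss values are not square summable. We also prove finite-sample forms of the freezing.
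\end{abstract}

\section{Introduction}

Transductive classifiers exploit unlabeled examples through the principle of low-density separation: a symmetric loss charges every unlabeled example that lies near the decision boundary \cite{joachims,chapelle}. Such a loss is not convex. It is commonly written as a difference of convex (DC) functions, whose concave part is then linearized \cite{dca,collobert}. Rakotomamonjy, Flamary and Gasso \cite{rfg} proposed a smooth loss of this type, a DC splitting of it, and a proximal Newton algorithm whose metric is the Hessian of the convex part.

Their analysis concerns limit points of the iterates. However, their penalty is bounded, and their loss can be lowered in two ways. One is to turn the boundary towards lower density. The other is to inflate the weight vector, which changes no prediction. Inflation can continue forever, and then there is no limit point. We ask \emph{whether the boundary still reaches a region of low density, and how this depends on the splitting.}

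We show that there is a sharp dichotomy.
\begin{itemize}
\item With a Lipschitz splitting, the total rotation is finite and the limit is arbitrary (Proposition~\ref{prop:freeze}). The splitting of \cite{rfg} is of this kind. It multiplies the norm at each iteration by a factor whose limit does not depend on the data, and the remaining rotation is $O(\|\x_k\|^{-4})$ (Proposition~\ref{prop:orig}).
\item With a non-Lipschitz splitting of regularly varying curvature, the boundary descends an explicit density criterion (Proposition~\ref{prop:crit}).
\item On two Gaussians, the angle to the Bayes hyperplane lies between two negative powers of the slope of the convex component (Proposition~\ref{prop:gauss}).
\end{itemize}
The Lipschitz splittings are exactly those with square-summable loss values. Thus, among splittings of one and the same objective, the fast ones are the ones that fail.

Section~\ref{sec:frame} sets up the problem and reviews earlier work. Section~\ref{sec:ana} treats general densities. Section~\ref{sec:cases} turns to the Gaussian model and to finite samples, and Section~\ref{sec:concl} concludes. Two technical proofs are in the appendix.

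\section{DC proximal Newton for the transductive loss}\label{sec:frame}

Let $g(u)=\log(1+e^{-u})$ and $\tau>0$. The loss of \cite{rfg} is $T=T_1-T_2$, where
\[
T_1(u)=1+\tfrac1\tau\big(g(u+\tau)+g(\tau-u)\big),\qquad T_2(u)=\tfrac1\tau\big(g(u)+g(-u)\big).
\]
Expanding the logarithms gives $T(u)=\frac1\tau\log\frac{\cosh u+\cosh\tau}{\cosh u+1}$. Hence $T$ is even and positive, $uT'(u)<0$ for $u\ne0$, and $T''(0)<0$. The function $T$ and all its derivatives decay exponentially. Since $g''$ is the logistic density, whose variance is $\pi^2/3$,
\begin{equation}\label{eq:moments}
\int u^2T_1''=\frac2\tau\Big(\tau^2+\frac{\pi^2}3\Big),\qquad \int T=-\int uT'=\frac12\int u^2T''=\tau .
\end{equation}

We minimize $F=f+h$ on $\R^d$, $d\ge2$, with
\[
f(\x)=\sum_{i=1}^{\ell}g(y_i\a_i^\top\x)+\gamma\,\E\,T(\b^\top\x),\qquad h(\x)=\lambda\sum_{j=1}^d\min(|x_j|,\theta).
\]
Here $(\a_i,y_i)$ are $\ell\ge0$ labeled examples, $\gamma,\theta>0$ and $\lambda\ge0$. The penalty is the usual coordinatewise capped-$\ell_1$. The unlabeled example $\b$ has a positive density in the Schwartz class, for instance a finite mixture of nondegenerate Gaussians. Taking an expectation gives the algorithm unlimited unlabeled data.

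\subsection{Optimization scheme}

A \emph{splitting} is an even $C^2$ function $\phi$ such that $\phi$ and $\phi-T$ are convex and $w:=\phi''$ is bounded. It is Lipschitz when $\int w<\infty$, and then so is $\phi-T$. It is \emph{doubling} when $\phi'(2u)\le C\phi'(u)$ for large $u$. Every Lipschitz splitting is doubling. The choice in \cite{rfg} is $\phi=T_1$.

Let $f_1$ be $f$ with $T$ replaced by $\phi$, and put $\H=\nabla^2f_1(\x)$. This matrix is positive definite for $\x\ne0$, and also at the origin if $w(0)>0$. Let $\z_h$ have entries $\lambda\,\mathrm{sign}(x_j)\mathbf 1_{|x_j|>\theta}$. We study Algorithm~1 of \cite{rfg} with the exact Hessian. It moves from $\x$ to $\x+t\Delta$, where
\begin{equation}\label{eq:prox}
\Delta=\arg\min_{\d}\ \tfrac12\d^\top\H\d+(\nabla f(\x)-\z_h)^\top\d+\lambda\|\x+\d\|_1 .
\end{equation}
Given $\alpha\in(0,1/2)$, the step size $t$ is the first of $1,\frac12,\frac14,\dots$ such that
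\[
F(\x+t\Delta)-F(\x)\le\alpha tD,\qquad D=(\nabla f(\x)-\z_h)^\top\Delta+\lambda\|\x+\Delta\|_1-\lambda\|\x\|_1 .
\]
We write the iterates as $\x_k=r_k\omega_k$ with $\|\omega_k\|=1$. Predictions depend on $\omega_k$ alone.

\subsection{Related works}

Hyperplanes of minimal density were studied as statistical targets by Ben-David et al.\ \cite{bendavid} and Pavlidis et al.\ \cite{pavlidis}. Gradient methods on symmetric losses were analysed by Chen et al.\ \cite{chen} and Frei et al.\ \cite{frei}, who control the norm of the weights. Closest to our Gaussian setting, Wang and Wibisono \cite{wang} show that unconstrained population gradient descent aligns with the Bayes direction for several such losses. Kumar et al.\ \cite{kumar} observed that unregularized self-training with hard labels can fit its own labels by rescaling. The competition between rescaling and rotation is therefore known. We keep the objective fixed and determine which splittings let each of them prevail.

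Splittings are usually compared by speed. Ahmadi and Hall \cite{ahmadi} advocate undominated ones, from which no common convex term can be removed. Niu \cite{niu} interprets the DC algorithm (DCA) through a gradient flow in the Hessian metric of a strongly convex component. He relates this metric to the paths and rates of bounded trajectories. In our problem the least curved splitting, $w=\max(T'',0)$, is Lipschitz and so freezes the boundary.

For convex losses on finite separable samples, gradient descent maximizes the Euclidean margin \cite{soudry}. Pesme et al.\ \cite{pesme} show that mirror flow maximizes a margin determined by the shape of its potential at infinity. Proposition~\ref{prop:crit} is an analogue of that principle for a non-convex population loss. They require the gradient of the potential to diverge, which excludes Lipschitz splittings. To our knowledge, neither the freezing nor the equivalence between consistency and slow decay has been described before. Table~\ref{tab} summarizes the regimes.

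\begin{table}[t]
\caption{Runs that escape to infinity, according to the splitting. The objective is the same in every row.}\label{tab}
\centering
\begin{tabular}{l|ccc}
Splitting & Lipschitz & Decay of $f(\x_k)$ & Limit directions\\\hline
$\phi=T_1$ \cite{rfg} & yes & geometric & any admissible direction\\
$w\sim c|u|^{q-2}$, $-1<q<1$ & yes & $k^{-1/(q+1)}$ & any admissible direction\\
$w\sim c|u|^{q-2}$, $1\le q\le2$ & no & $k^{-1/(q+1)}$ & critical points of $\rho_q$\\\hline
\end{tabular}
\end{table}

\section{Analysis}\label{sec:ana}

We first specify the runs of interest and describe one step far from the origin. We then sum these steps for each kind of splitting.

\begin{definition}
A unit vector $\omega$ is \emph{admissible} if $y_i\a_i^\top\omega>0$ for all $i$. Its \emph{face} is its support if $\lambda>0$, and $\{1,\dots,d\}$ if $\lambda=0$. The admissible vectors with face $J$ form an open subset $\A_J$ of the unit sphere of $\R^J$. A run \emph{escapes} if $r_k\to\infty$ and $\omega_k$ eventually stays in a compact subset of some $\A_J$.
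\end{definition}

\begin{lemma}\label{lem:escape}
If $\ell=\lambda=0$, every run with $\x_0\neq0$ escapes.
\end{lemma}
\textit{Proof:} For $\x\ne0$ we have $f(\x)<f(0)$ and $\x^\top\nabla f(\x)<0$. The run therefore avoids a neighbourhood of the origin. On a compact set avoiding the origin, $\|\nabla f\|$ is bounded below and $m\I\preceq\H\preceq L\I$, where $m>0$ and $L$ is a Lipschitz constant of $\nabla f_1$. By \cite[Lemma 3]{rfg}, every $t\le\min(1,2m(1-\alpha)/L)$ passes the line search test. Each visit to the set thus lowers $f\ge0$ by a fixed amount, so there are finitely many visits.\hfill$\square$\\

Fix $J$ and $\x=r\omega$ with $\omega\in\A_J$. In the decomposition $\R^J=\R\omega\oplus\omega^\perp$, write
\[
-\nabla_Jf=\begin{pmatrix}v_0\\ \v\end{pmatrix},\qquad
\H_J=\begin{pmatrix}A&B^\top\\ B&M\end{pmatrix},\qquad S=M-BB^\top/A .
\]
Let $p$ be the density of $\b_J$. As $T$ and $\phi$ are even, we may replace $p$ by its even part. Define the slices
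\[
(p_0,p_1,p_2)(s)=\gamma\int_{\omega^\perp}(1,\z,\z\z^\top)\,p(s\omega+\z)\,d\z .
\]
They are smooth in $(\omega,s)$ and, with their derivatives, decrease rapidly in $s$, uniformly in $\omega$. The slices $p_0,p_2$ are even and $p_1$ is odd. On compact subsets of $\A_J$, the labeled term and its derivatives are $O(e^{-cr})$. Up to such errors,
\begin{equation}\label{eq:blocks}
(v_0,\v)=-\int T'(rs)\,(sp_0,\,p_1)\,ds,\qquad (A,B,M)=\int w(rs)\,(s^2p_0,\,sp_1,\,p_2)\,ds .
\end{equation}
Let $\rho(\omega)=p_0(0)/\gamma$ be the density of $\b^\top\omega$ at zero, that is, the density on the decision boundary. Gradients in $\omega$ are taken on the unit sphere of $\R^J$. The positive constants $c,C$ may change from line to line and do not depend on $r$ or $k$. The symbol $\asymp$ means equality up to such constants.

We need some comparison functions. First, set
\begin{equation}\label{eq:Abar}
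\bar A(r)=\int\frac{w(rs)s^2}{(1+s^2)^2}\,ds=\int\frac{w(u)u^2r}{(r^2+u^2)^2}\,du,\qquad
\varepsilon(r)=\int_r^\infty\bar A=\frac12\int\frac{w(u)u^2}{r^2+u^2}\,du .
\end{equation}
Both change by a bounded factor when $r$ does. If $\phi$ is Lipschitz, then $\varepsilon(r)\to0$. Second, for the weights $\varpi_1=\mathbf 1_{[-1,1]}$, $\varpi_2=s^2\mathbf 1_{[-1,1]}$ and $\varpi_3=e^{-|s|}$, set
\[
\Lambda_i(r)=\int\phi'(rs)\,s\,\varpi_i(s)\,ds,\qquad\text{so that}\qquad \Lambda_i'(r)=\int w(rs)\,s^2\varpi_i(s)\,ds .
\]
We always have $\Lambda_i(r)\ge c\,\phi'(r/2)$. If $\phi$ is doubling, then $\phi'(rs)\le C(1+s)^C\phi'(r)$ for $s\ge0$ and large $r$, and hence $\Lambda_i\asymp\phi'$.

\begin{lemma}\label{lem:step}
Let $\Omega\subset\A_J$ be compact. The following statements hold as $r\to\infty$, uniformly in $\omega\in\Omega$.
\begin{itemize}
\item[(a)] Both $rf(\x)$ and $r^2v_0$ tend to $\gamma\tau\rho(\omega)$, and $\v/v_0\to-\nabla\log\rho(\omega)$.
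\item[(b)] $A+\|B\|\le C\bar A(r)$ and $S\succeq c\,\frac{\phi'(r)}r\I$. Also $\H_J\succeq c\,\Lambda_1'(r')\I$ for every $r'\in[r/2,2r]$. If $\phi$ is doubling, then $\|\H_J\|\le C\phi'(r)/r$.
\item[(c)] The direction $\Delta$ is supported on $J$, where it equals $-\H_J^{-1}\nabla_Jf$. Its tangential and radial parts are
\begin{equation}\label{eq:step}
\Delta_\perp=v_0S^{-1}\Big(\frac{\v}{v_0}-\frac BA\Big),\qquad \Delta_0=\frac{v_0-B^\top\Delta_\perp}A .
\end{equation}
Moreover $\Delta=\beta\x+o(r)$ with $\beta=\tau/\int u^2w\in[0,\frac12)$. The step $t=1$ is accepted and leaves $h$ unchanged.
\item[(d)] The numbers $R=1/f(\x)$ and $R_+=1/f(\x+\Delta)$ satisfy $R\asymp R_+\asymp r$ and
\[
\frac c{r^2A}\le R_+-R\le C\|\Delta\| .
\]
\end{itemize}
\end{lemma}
\textit{Proof:} See Appendix A.\hfill$\square$\\

The norm $r_k$ need not be monotone, so we measure progress by $R_k=1/f(\x_k)$.

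\begin{proposition}\label{prop:freeze}
Along an escaping run, $\sum_kf(\x_k)^2<\infty$ if and only if $\phi$ is Lipschitz. If $\phi$ is Lipschitz, the following also hold.
\begin{itemize}
\item[(i)] Every escaping run converges in direction, and $\sum_{j\ge k}\|\omega_{j+1}-\omega_j\|\le C\varepsilon(r_k)$ for large $k$.
\item[(ii)] For compact $\Omega\subset\A_J$, every run with $\omega_0\in\Omega$ and $r_0$ large enough escapes and obeys this bound from $k=0$, with a uniform constant.
\item[(iii)] Every admissible vector is the limit direction of an escaping run.
\end{itemize}
\end{proposition}
\textit{Proof:} Suppose that $\phi$ is not Lipschitz. For large $k$ we have $r_{k+1}\in[r_k/2,2r_k]$, so Lemma~\ref{lem:step}(b) gives
\begin{equation}\label{eq:slow}
|\Lambda_1(r_{k+1})-\Lambda_1(r_k)|\le\|\Delta_k\|\max_{[r_k/2,2r_k]}\Lambda_1'\le C\|\nabla_Jf(\x_k)\|\le Cr_k^{-2}.
\end{equation}
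Since $\Lambda_1(r_k)\to\infty$ and $f(\x_k)\asymp1/r_k$, the series diverges.

Now let $\phi$ be Lipschitz. By \eqref{eq:step} and Lemma~\ref{lem:step}(a,b),
\[
\|\omega_{k+1}-\omega_k\|\le2\|\Delta_\perp\|/r_k\le Cr_k^{-2}\big(1+\|B_k\|/A_k\big).
\]
Using parts (b) and (d) of the lemma, we obtain
\begin{equation}\label{eq:budget}
r_k^{-2}+\|\omega_{k+1}-\omega_k\|\le C\,\frac{\bar A(r_k)}{r_k^2A_k}\le C\bar A(r_k)(R_{k+1}-R_k)\le C\int_{R_k}^{R_{k+1}}\bar A .
\end{equation}
Summing proves both the convergence of the series and (i).

For (ii), take a compact neighbourhood $\Omega'$ of $\Omega$ in $\A_J$. While the directions stay in $\Omega'$, the sequence $R_k$ increases, so $r_k\ge cr_0$ and \eqref{eq:budget} applies. The accumulated rotation is at most $C\varepsilon(r_0)$. For large $r_0$, induction shows that the directions never leave $\Omega'$. Then $\sum r_k^{-2}<\infty$, and the run escapes.

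For (iii), let $\Omega$ be a closed ball centred at an admissible $\omega^\star$ in a chart of its set $\A_J$, and fix a large $r_0$. All steps are unit steps, so $\omega_k$ is a continuous function of $\omega_0\in\Omega$. Monotonicity gives $kf(\x_k)^2\le C$, so $r_k\ge c\sqrt k$. Therefore $\omega_k$ converges uniformly to a continuous map $\Pi(\omega_0)$, which is within $C\varepsilon(r_0)$ of the identity. Brouwer's theorem, applied to $\omega\mapsto\omega^\star+\omega-\Pi(\omega)$, yields a solution of $\Pi(\omega)=\omega^\star$.\hfill$\square$\\

Statement (iii) holds whatever the density, so even an admissible hyperplane of maximal density is a limit.

The polynomial rates in Table~\ref{tab} follow from the same lemma. If $w\sim c|u|^{q-2}$ with $-1<q\le2$, then $\bar A\asymp\Lambda_1'\asymp r^{q-2}$. Parts (b) and (d) give $R_{k+1}-R_k\asymp R_k^{-q}$, and hence $R_k\asymp k^{1/(q+1)}$.

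For non-Lipschitz splittings, the relevant criterion is
\[
\rho_q(\omega)=\rho(\omega)\,\big(\E|\b^\top\omega|^q\big)^{1/q}.
\]
This is the density at zero of the score after normalization in $L^q$. It is $C^\infty$ on the sphere, because $\gamma\,\E|\b^\top\omega|^q=\int|s|^qp_0$.

\begin{proposition}\label{prop:crit}
Suppose that $\phi$ is not Lipschitz and that, for some $q\in[1,2]$, we have $w(su)/w(u)\to s^{q-2}$ as $u\to\infty$ for all $s>0$. Then every cluster direction of an escaping run is a critical point of $\rho_q$ on its face. If $\omega^\star\in\A_J$ is a local minimizer and an isolated critical point, then every run with $\omega_0\in\A_J$ near $\omega^\star$ and $r_0$ large escapes, and $\omega_k\to\omega^\star$.
\end{proposition}
\textit{Proof:} We use two facts on regular variation \cite[Section 1.5]{bgt}. The primitive $\phi'$ is regularly varying, hence doubling. Potter's bound gives $w(rs)/w(r)\le2s^{q-2}\max(s^{1/2},s^{-1/2})$ whenever $r$ and $rs$ exceed some $u_0$.

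The region $|rs|\le u_0$ contributes $O(r^{-3})=o(w(r))$ to $A$ and $B$. Dominated convergence in \eqref{eq:blocks} therefore gives, uniformly,
\[
\frac BA\to\frac{\int|s|^{q-2}s\,p_1}{\int|s|^qp_0}=\nabla\log\big(\E|\b^\top\omega|^q\big)^{1/q}.
\]
Put $V=\log\rho_q$ and $\eta_k=1/(r_k^2\phi'(r_k))$. The eigenvalues of $S$ are of order $\phi'(r)/r$, so \eqref{eq:step} becomes
\[
\omega_{k+1}=\omega_k-\eta_kP_k\nabla V(\omega_k)+o(\eta_k),\qquad c\I\preceq P_k\preceq C\I .
\]
Here $\eta_k\to0$. Dividing \eqref{eq:slow} by $\Lambda_1\asymp\phi'$ bounds the increments of $\log\Lambda_1(r_k)$ by $C\eta_k$, so $\sum\eta_k=\infty$. On any compact set of admissible non-critical directions, and for large $r_k$, the recursion gives
\begin{equation}\label{eq:V}
V(\omega_k)-V(\omega_{k+1})\ge c\,\eta_k\ge c'\|\omega_{k+1}-\omega_k\| .
\end{equation}

We finish with an argument familiar from stochastic approximation \cite{benaim}. Since the steps vanish, \eqref{eq:V} eventually prevents $V(\omega_k)$ from crossing any given regular value upwards. Regular values are dense by Sard's theorem, so $V(\omega_k)$ converges. Suppose that a cluster point is not critical, and take a ball around it on which \eqref{eq:V} holds. After a late visit close to the centre, the remaining variation of $V$ is too small for the run to leave the ball. Then \eqref{eq:V} gives $\sum\eta_k<\infty$, a contradiction.

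For the last claim, take a closed ball $\Omega\subset\A_J$ on which $\omega^\star$ is the only minimizer and the only critical point. Choose $V_0$ with $V(\omega^\star)<V_0<\min_{\partial\Omega}V$. While the directions stay in $\Omega$, we have $r_k\ge cr_0$. For large $r_0$ the steps are thus small, and \eqref{eq:V} makes $\Omega\cap\{V<V_0\}$ invariant. Finally $A$ is bounded, so $R_{k+1}-R_k\ge cR_k^{-2}$ and the run escapes.\hfill$\square$\\

Statements about almost every starting point rest on the next lemma.

\begin{lemma}\label{lem:null}
Suppose that $\lambda=0$, that $\b$ follows a finite mixture of nondegenerate Gaussians, and that an admissible vector exists. For every null set $Z\subset\R^d$, the starting points whose run meets $Z$ form a null set.
\end{lemma}
\textit{Proof:} See Appendix B.\hfill$\square$\\

For the original splitting, the two terms of $\Delta_\perp$ cancel to leading order, which strengthens the freezing.

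\begin{proposition}\label{prop:orig}
Let $\phi=T_1$. Along every escaping run,
\[
\lim\frac{r_{k+1}}{r_k}=\lim\frac{f(\x_k)}{f(\x_{k+1})}=\kappa:=1+\frac{3\tau^2}{2(3\tau^2+\pi^2)},\qquad \|\omega_\infty-\omega_k\|=O(r_k^{-4}).
\]
Under the hypotheses of Lemma~\ref{lem:null}, let $N$ be a null subset of the sphere. The starting points whose run escapes with $\omega_\infty\in N$ form a null set.
\end{proposition}
\textit{Proof:} Put $\xi=1/r$ and $\hat p_1(s)=p_1(s)/s$, which is smooth and even. Up to labeled terms that vanish to infinite order at $\xi=0$, equation \eqref{eq:blocks} reads
\[
r^2(v_0,\v)=-\!\int uT'(u)\,(p_0,\hat p_1)(\xi u)\,du,\qquad r^3(A,B)=\!\int u^2w(u)\,(p_0,\hat p_1)(\xi u)\,du,
\]
and $rM=\int w(u)p_2(\xi u)\,du$. Since $w$ decays exponentially, these integrals are smooth in $(\omega,\xi)$ and even in $\xi$. Both $\v/v_0$ and $B/A$ therefore equal $\hat p_1(0)/p_0(0)+O(\xi^2)$. The matrix $rS$ is smooth and invertible at $\xi=0$. By \eqref{eq:step} and \eqref{eq:moments}, the iteration is a map, smooth up to $\xi=0$, of the form
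\[
(\omega,\xi)\mapsto\big(\omega+O(\xi^4),\ \xi/\kappa+O(\xi^3)\big).
\]
This and Lemma~\ref{lem:step}(a) prove the first claims.

In a chart, the Jacobian of this map is $\mathrm{diag}(\I,1/\kappa)+O(\xi^2)$. As $\xi_k$ decays geometrically, the Jacobian of the $k$th iterate is $\mathrm{diag}(\I,\kappa^{-k})+O(\xi_0^2)$, uniformly in $k$. On a small ball of admissible directions, and for each small $\xi_0$, the map $\omega_0\mapsto\omega_k-\omega_0$ is thus $\frac12$-Lipschitz. Consequently $\omega_0\mapsto\omega_\infty$ is bi-Lipschitz, and the preimage of $N$ is null.

By Fubini's theorem, the distant points above this ball whose limit lies in $N$ form a null set. Let $Z$ be the union of these sets over countably many balls covering the admissible directions. Every run in question meets $Z$, and Lemma~\ref{lem:null} applies.\hfill$\square$

\section{Case studies}\label{sec:cases}

\subsection{Two Gaussian classes}

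Let $y$ be a uniform sign and let $\b\sim\mathcal N(y\mu,\Sigma)$, with $\mu\neq0$ and $\Sigma\succ0$. This is the equal-covariance form of the toy problem in \cite{rfg}. The Bayes hyperplane has normal $\Sigma^{-1}\mu$. Let $\psi_k\in[0,\pi/2]$ be the angle between the lines spanned by $\x_k$ and $\Sigma^{-1}\mu$, measured in the inner product of $\Sigma$. Put $\nu^2=\mu^\top\Sigma^{-1}\mu$. Here the dichotomy is global and needs no regular variation.

\begin{proposition}\label{prop:gauss}
Let $\ell=\lambda=0$ and let $\phi$ be doubling. For almost every $\x_0$, there are $c,C>0$ such that, for large $k$,
\begin{equation}\label{eq:main}
c\,\phi'(r_k)^{-C}\le\tan\psi_k\le C\,\phi'(r_k)^{-c}.
\end{equation}
In particular, for almost every $\x_0$,
\[
\psi_k\to0\quad\Longleftrightarrow\quad\phi\text{ is not Lipschitz}\quad\Longleftrightarrow\quad\sum_kf(\x_k)^2=\infty .
\]
\end{proposition}
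\textit{Proof:} When $\lambda=0$, the algorithm commutes with linear changes of variables, so we take $\Sigma=\I$. By Lemmas~\ref{lem:escape} and \ref{lem:null}, almost every run escapes and has $0<\psi_k<\pi/2$ for all $k$. We consider only large $k$.

\noindent i) \underline{One step.} Put $m_0=\mu^\top\omega$ and $\m=\mu-m_0\omega$. Replacing $\mu$ by $-\mu$ if needed, we have $m_0=\nu\cos\psi$ and $\|\m\|=\nu\sin\psi$. Conditioning on $\b^\top\omega=s$ gives
\[
p_1(s)=\tanh(m_0s)\,p_0(s)\,\m,\qquad p_2(s)=p_0(s)(\I+\m\m^\top).
\]
Thus $\v$ and $B$ are multiples of $\m$, and $\|B\|\le\nu^2A$. The vector $\m$ is an eigenvector of $S$, with an eigenvalue of order $\phi'(r)/r$.

Write $\tanh u=u-u^3\zeta(u)$, where $\zeta$ is continuous and $0<\zeta(u)\le\min(1/3,u^{-2})$. Then
\[
\frac{\v}{v_0}-\frac BA=m_0^3\Big(\frac QA+O(r^{-2})\Big)\m,\qquad Q=\int w(rs)\,s^4\zeta(m_0s)\,p_0(s)\,ds,
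\]
and $0\le m_0^2Q\le A$. Let $\eta_k=1/(r_k^2\phi'(r_k))$ as before. By \eqref{eq:step}, the direction turns towards $\mu$ through the signed angle
\[
c_k\eta_k\sin\psi_k\cos^3\psi_k\,\big(Q_k/A_k+O(r_k^{-2})\big),\qquad c_k\asymp1 .
\]
This angle is $O(\eta_k\sin\psi_k\cos\psi_k)$, and $\eta_k\to0$. The mean value theorem now gives
\begin{equation}\label{eq:logtan}
\log\tan\psi_k-\log\tan\psi_{k+1}=c_k'\,\eta_k\cos^2\psi_k\Big(\frac{Q_k}{A_k}+O(r_k^{-2})\Big),\qquad c_k'\asymp1 .
\end{equation}

\noindent ii) \underline{Three sums.} From $\|B\|\le CA$, $A\le C\phi'(r)/r$ and \eqref{eq:step}, we get $\|\Delta\|\le C/(r^2A)$. The two bounds in Lemma~\ref{lem:step}(d) then have the same order, so
\[
\eta_k\asymp A_k(R_{k+1}-R_k)/\phi'(R_k).
\]
For $R\in[R_k,R_{k+1}]$ we have $R\asymp r_k$. Rescaling $s$ gives $Q_k\ge c\Lambda_2'(R)$ by positivity of $\zeta p_0$, and $A_k\le C\Lambda_3'(R)$ by the Gaussian decay of $p_0$. Since $\Lambda_2\asymp\Lambda_3\asymp\phi'$, integrating $\Lambda_i'/\Lambda_i$ yields
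\[
\sum_{j<k}\eta_j\frac{Q_j}{A_j}\ge c\log\phi'(r_k)-C,\qquad \sum_{j<k}\eta_j\le C\log\phi'(r_k)+C .
\]
In addition, $\sum_j\eta_jr_j^{-2}\le C\sum_j(R_{j+1}-R_j)R_j^{-3}<\infty$.

\noindent iii) \underline{Conclusion.} The errors in \eqref{eq:logtan} are summable and $Q_k\ge0$. Hence $\tan\psi_k$ is bounded above, and $\cos\psi_k$ is bounded below. The first sum now proves the upper bound in \eqref{eq:main}. The second sum, with $\nu^2\cos^2\psi_k\,Q_k\le A_k$, proves the lower bound. The equivalences follow from $r_k\to\infty$ and Proposition~\ref{prop:freeze}.\hfill$\square$\\

\subsubsection{A remedy}
Add $\delta u^2/2$ to both $T_1$ and $T_2$, for any $\delta>0$. The objective is unchanged, and the metric gains the constant term $\gamma\delta\,\E[\b\b^\top]$. In the setting of Proposition~\ref{prop:gauss}, almost every run then satisfies
\[
\psi_k=k^{-\nu^4/3+o(1)} .
\]
Indeed $\psi_k\to0$, and \eqref{eq:blocks} gives $A\to\gamma\delta(1+\nu^2)$, $S\to\gamma\delta\I$, $B\sim\gamma\delta\nu\m$ and $\v/v_0\sim\nu\m$. Hence $\Delta_\perp\sim\nu^3\Delta_0\m$. The increments of $\log\psi_k$ are thus asymptotic to $-\nu^4$ times those of $\log r_k$, and $r_k\asymp k^{1/3}$.

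The remedy also works locally with labels and with the penalty. For $\Sigma=\I$, the computation in step i) shows that $-\nabla\log\rho_q$ is a positive multiple of $m_0^3\m$. The Bayes direction is therefore a minimizer and an isolated critical point, a property preserved by linear changes of variables. The same is true on its face, where the marginal law has the same Bayes vector. If this direction is admissible, it is attracting in the sense of Proposition~\ref{prop:crit}.

\subsubsection{Starting from the origin}
The experiments of \cite{rfg} use labeled examples and $\x_0=0$. This does not rule out freezing.

\begin{proposition}
Let $\phi=T_1$, $\lambda=0$ and $\x_0=0$, and draw $\ell\ge1$ labeled examples from the Gaussian model. For every $\delta>0$, with positive probability, the Bayes rule fits all the labels and yet the run escapes to a classifier whose error exceeds $\frac12-\delta$.
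\end{proposition}
\textit{Proof:} Take $\Sigma=\I$ and a unit vector $\e\perp\mu$, whose error is $\frac12$. First suppose that $y_i\a_i=\e$ for all $i$. The problem is invariant under the orthogonal map that fixes $\e$ and negates $\e^\perp$, and $f$ has a negative derivative along $\R_+\e$. On this half-line, $\Delta$ is therefore a positive multiple of $\e$.

The constants in Proposition~\ref{prop:freeze}(ii) are uniform over nearby samples, which enter only through the $O(e^{-cr})$ terms. Fix a radius $r^\star$ beyond which directions near $\e$ rotate as little as we wish. Inside this radius, the step sizes have a uniform lower bound $\underline t>0$, as in Lemma~\ref{lem:escape}. With any step sizes in $[\underline t,1]$, the unperturbed recursion passes $(r^\star+1)\e$ within a bounded number of steps.

Now $\Delta$ is continuous in $\x$ and in the sample. For every sample close enough to the unperturbed one, the run thus crosses the radius $r^\star$ in a direction near $\e$, and its limit is near $\e$. The samples in this neighbourhood with $y_i\a_i^\top\mu>0$ for all $i$ have positive probability.\hfill$\square$

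\subsection{Finite unlabeled samples}

We now replace $\E$ by the average over $\b_1,\dots,\b_n$, and take $\phi=T_1$ and $\lambda=0$. The first result shows that the algorithm almost empties the margin while hardly moving the boundary.

\begin{proposition}
Let $\ell=0$ and draw the $\b_j$ independently from a positive Schwartz density. There are $c,C>0$ such that, for large $n$, the following holds with probability at least $1-1/n$ for all $\x_0$ with $r_0\ge C$. There is a first $K$ with $r_K>\bar r:=cn/\log n$. Up to iteration $K$, the boundary turns through a total angle of at most $C/r_0$. For every $k\ge K$, at most $C\log n$ examples satisfy $|\b_j^\top\x_k|\le1$.
\end{proposition}
\textit{Proof:} Let $P_n$ be the empirical measure. For a class of sets of finite VC dimension, the relative deviation bounds \cite[Section 5.1]{bbl} give
\[
\tfrac12P-C\tfrac{\log n}n\le P_n\le2P+C\tfrac{\log n}n
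\]
on the whole class, with probability at least $1-1/n$. Apply this to intersections of three half-spaces. If the constant in $\bar r$ is small, then for all orthonormal $\omega,\e$, all $s\ge1/\bar r$ and all $r\in[1,\bar r]$,
\[
P_n(|\b^\top\omega|\le s)\le Cs,\qquad P_n(1\le r\,\b^\top\omega\le2,\ \b^\top\e\ge1)\ge c/r .
\]
As $T$ and $w$ decay exponentially, these bounds give $f\asymp1/r$, $\x^\top\H\x\le C/r$ and $-\x^\top\nabla f\ge c/r$. By Cauchy--Schwarz, $|D|=\Delta^\top\H\Delta\ge c/r$.

If $\Delta_\perp\neq0$, take $\e=\pm\Delta_\perp/\|\Delta_\perp\|$, with the sign of $\Delta_0$ (either sign if $\Delta_0=0$). On the second event above, $|\b^\top\Delta|\ge\|\Delta_\perp\|$, so $|D|\ge c\|\Delta_\perp\|^2/r$. Multiplying the two bounds on $|D|$ gives $\|\Delta_\perp\|/r\le C|D|$.

The function $f$ decreases along rays and along the run. For $r_0\ge C$ it follows that $r_k\ge1$ and $r_{k+1}\ge cr_k$ when $k<K$. The sine of the angle between consecutive boundaries is therefore
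\[
t_k\|\Delta_\perp\|/r_{k+1}\le Ct_k|D_k|\le C\big(f(\x_k)-f(\x_{k+1})\big).
\]
Summing bounds the rotation by $C/r_0$. The proof of Lemma~\ref{lem:escape} shows that $K$ is finite. Finally, for $k\ge K$ we have $f(\x_k)\le f(\bar r\omega_K)\le C\log n/n$, and each example in the margin contributes at least $\gamma T(1)/n$.\hfill$\square$\\

For DCA, which serves as a baseline in \cite{rfg}, a bound holds for the whole run and for arbitrary data. Its iteration is $\nabla f_1(\x_{k+1})=\nabla(f_1-f)(\x_k)$. We count a \emph{reversal} whenever a score $\b_j^\top\x_k$ passes from $[1,\infty)$ to $(-\infty,-1]$ or conversely, over any number of steps.

\begin{proposition}
Consider a DCA run, on any data and in any dimension, with $y_i\a_i^\top\x_k\ge0$ for all $i,k$. The total number of reversals is at most
\[
C_\tau\sum_{j=1}^n\big(1+|\b_j^\top\x_0|\big)e^{-|\b_j^\top\x_0|},
\]
where $C_\tau$ depends only on $\tau$.
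\end{proposition}
\textit{Proof:} Let $u_j$ and $u_j^+$ be the scores before and after a step. Take the inner product of the DCA equation with $\x_k$. The labeled terms are nonpositive, so
\[
\sum_ju_j\big(\phi'(u_j^+)-\phi'(u_j)\big)\ge\sum_j|u_jT'(u_j)| .
\]
Set $W(u)=\int_{|u|}^\infty s\,w(s)\,ds\le C_\tau(1+|u|)e^{-|u|}$. Since $W'(u)=-uw(u)$,
\[
\sum_j\big(W(u_j)-W(u_j^+)\big)\ge\sum_j\Big(|u_jT'(u_j)|+\int_{u_j}^{u_j^+}(s-u_j)w(s)\,ds\Big).
\]
All terms on the right are nonnegative. During a downward reversal, the score either visits $[\frac12,1]$ or jumps over it. In the first case the first term is bounded below by a positive constant. In the second case the integral is at least $\int_{1/2}^1(1-s)w(s)\,ds>0$. Upward reversals are symmetric. Summing over the iterations completes the proof.\hfill$\square$

\section{Conclusions}\label{sec:concl}

When the iterates escape, the DC splitting decides whether the transductive loss performs low-density separation. Lipschitz splittings lower the loss quickly by rescaling the classifier and allow only finite rotation. On two Gaussians, they are exactly the doubling splittings that miss the Bayes hyperplane. An arbitrarily small quadratic term added to both components restores consistency.

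Our results concern the exact Hessian, whereas the experiments of \cite{rfg} use an L-BFGS approximation. With labels or a penalty, they do not cover bounded runs or runs that approach the boundary of the admissible set. The finite-sample bound on the rotation of the Newton iterates stops at norms of order $n/\log n$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:step}}

Since $w\ge T''>0$ on some interval, $\phi'(r)\ge c$ and $\bar A(r)\ge c\Lambda_1'(r)\ge cr^{-3}$ for large $r$. The labeled terms are therefore negligible in all the estimates below.

(a) Substitute $u=rs$ in \eqref{eq:blocks} and in $\gamma\E\,T(\b^\top\x)=\int T(rs)p_0(s)\,ds$. By \eqref{eq:moments}, both $rf$ and $r^2v_0$ tend to $\tau p_0(0)$, and $r^2\v\to\tau p_1'(0)$. For $\e\perp\omega$, the density of $\b^\top(\omega+\delta\e)$ at zero is $\int_{\omega^\perp}p(\z-\delta(\e^\top\z)\omega)\,d\z$. Differentiating at $\delta=0$ gives $\gamma\nabla\rho=-p_1'(0)$.

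(b) The first bound follows from $s^2p_0+\|sp_1\|\le Cs^2(1+s^2)^{-2}$. Next, $p\ge c$ on the cylinder $|s|\le2$, $\|\z\|\le1$. Cross terms integrate to zero over this cylinder, so for $\d=d_0\omega+\d_\perp$,
\[
\d^\top\H_J\d\ge c\int_{-2}^2w(rs)\big(d_0^2s^2+\|\d_\perp\|^2\big)\,ds .
\]
Minimizing over $d_0$ gives the bound on $S$. The lower bound on $\H_J$ follows because $\Lambda_1'(r')\le8\int_{-2}^2w(rs)s^2ds$ for $r'\in[r/2,2r]$. Finally, for every $N\geq2$, integration by parts gives
\[
\|\H_J\|\le C_N\int_0^\infty\frac{w(rs)}{(1+s)^N}\,ds=\frac{NC_N}r\int_0^\infty\frac{\phi'(rs)}{(1+s)^{N+1}}\,ds .
\]
For a doubling splitting and large $N$, this is at most $C\phi'(r)/r$.

(c) Provisionally define $\Delta=-\H_J^{-1}\nabla_Jf$, extended by zero, and $D=\nabla f^\top\Delta=-\Delta^\top\H\Delta$. Block elimination gives \eqref{eq:step}. We have $\int u^2w>\int u^2T''=2\tau$, so $\beta<\frac12$. Along the segment $[\x,\x+\Delta]$ we use the estimates on a compact neighbourhood of $\Omega$.

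Suppose first that $\int u^2w<\infty$. Then $r^3A\to p_0(0)\int u^2w$ and $B=O(r^{-3})$. Thus $\Delta_\perp=O(1/r)$ and $\Delta_0\sim\beta r$. By (a),
\[
D\sim-\beta f(\x),\qquad f(\x+\Delta)-f(\x)\sim-\frac\beta{1+\beta}f(\x).
\]
The ratio of the actual change to $D$ tends to $1/(1+\beta)>\alpha$.

Suppose now that $\int u^2w=\infty$. Then $r^3\Lambda_1'(r)=\int_{-r}^ru^2w\to\infty$, and (b) gives $\Delta=o(r)$. The blocks of $\nabla_J^2f$ are those in \eqref{eq:blocks} with $T''$ in place of $w$. All three are $O(r^{-3})$; for the last one, use $\int T''=0$ and $p_2(s)-p_2(0)=O(s^2)$. Hence
\[
f(\x+\Delta)-f(\x)=D+O(r^{-3}\|\Delta\|^2)=(1+o(1))D .
\]

It remains to account for the penalty when $\lambda>0$. On $J$, the coordinates of $\x$ and $\x+\Delta$ have the same signs and exceed $\theta$ in modulus. The penalty terms therefore cancel in $D$ and in the optimality conditions of \eqref{eq:prox} on $J$, and $h$ is unchanged. Outside $J$, optimality requires $|(\nabla f+\H\Delta)_j|\le\lambda$. This holds for large $r$, since $\nabla f\to0$ and $\|\H\Delta\|^2\le\|\H\|\,|D|=O(1/r)$. Thus $\Delta$ solves \eqref{eq:prox}, and the unit step is accepted.

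(d) The comparison with $r$ follows from (a) and (c). The line search test and Cauchy--Schwarz give $f(\x)-f(\x+\Delta)\ge\alpha|D|\ge\alpha v_0^2/A$. The mean value theorem gives $f(\x)-f(\x+\Delta)\le Cr^{-2}\|\Delta\|$. Multiply both inequalities by $RR_+\asymp r^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:null}}

In each Gaussian component, condition on $\b^\top\x=u$. This writes $\E[w(\b^\top\x)\b\b^\top]$ as the integral of the bounded function $w(u)$ against a Gaussian density times a polynomial in $u$. All their parameters are analytic in $\x\ne0$, and the integral converges uniformly on a complex neighbourhood of any such $\x$. The same applies to $\nabla f$. Hence $G_t(\x)=\x+t\Delta(\x)$ is real analytic on the connected set $\R^d\setminus\{0\}$.

In a cone around an admissible direction, $G_t(\x)=(1+t\beta)\x+o(\|\x\|)$. By Brouwer's theorem, the image of $G_t$ contains an open set. By Sard's theorem, its Jacobian determinant is then not identically zero, so it vanishes only on a null set. Elsewhere $G_t$ is a local diffeomorphism. Preimages of null sets under $G_t$ are therefore null. There are only countably many finite sequences of step sizes, and applying this fact repeatedly to $Z\cup\{0\}$ proves the lemma.\hfill$\square$

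\end{document}
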